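# Hiding change regions on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for estimating multiple change regions usually assume that the regions are large and well separated. We ask how many other regions it takes to hide one large region. The model has disjoint disc-shaped change regions on a sphere, observed in Gaussian noise at $n$ uniform locations. On $\mathbb S^2$, suppose there are at most $r$ regions, at mutual distance at least $\omega$. If $\max(\omega,1/r)\ge C\log n/n$, a large region can be estimated in polynomial time at the optimal rate $1/n$, whatever the sizes and means of the others. If $\max(\omega,1/r)\le c\log n/n$, the minimax risk converges to the minimax risk without any data. The lower bound uses a random multiscale disc packing, and relies on the Apollonian exponent $1.3056\ldots$ being less than $4/3$. On $\mathbb S^{d-1}$, the number of regions at which the rate $1/n$ is lost is $n^{d-2}$, up to logarithmic factors.

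## 1 Introduction

An anomaly on the surface of the Earth or the Sun is seldom alone. A large region of interest may be surrounded by many smaller ones, most of them too small to be detected. One would like to know when such neighbours can be ignored.

Su, Chen and Wang [11] introduced a model of disjoint disc-shaped change regions on $\mathbb S^{d-1}$, together with the CRISP estimator. For a fixed change magnitude, their Theorem 2 recovers all regions with in-sample error of order $(\log n/n)^{1/2}$. It requires all radii and pairwise distances to be at least of order $(\log n/n)^{1/(2d)}$. On lattices, the main consistency theorems of Wang and Zheng [14] and of Bonnerjee, Karmakar and Michailidis [3] also assume lower bounds on sizes and separation. For sequences, Verzelen et al. [12] allow arbitrarily many undetectable change points, and show that a change point of high energy can still be localised at the optimal rate. We borrow their view of the weak changes as nuisance parameters.

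On a line, a single interval abutting the target hides its endpoint. Discs behave differently, because they cannot tile: finitely many neighbours always leave some background along the boundary of the target. This raises a question that does not appear to have been studied. *How many change regions does it take to hide one?*

On $\mathbb S^2$, we show that the answer has the exact order $n/\log n$, and that the critical separation has the exact order $\log n/n$. With less crowding, the neighbours do not affect the rate (Theorem 1). With a constant factor more, the data are asymptotically useless in the minimax sense (Theorem 2). This resembles the all-or-nothing phenomenon in high-dimensional inference [9], although we locate the transition only up to constants.

The lower bound is the main contribution. It uses the second moment method, with a prior under which two independent draws overlap very little. That strategy was used for random paths by Arias-Castro et al. [1], building on [2]. Random fractals with small intersections are studied in [10]. Here the random set has to be the complement of only $O(n/\log n)$ disjoint discs, which calls for a different construction and a different overlap bound.

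Section 2 gives the model and the results. Appendix A proves the two theorems, Appendix B contains a further lower bound and the geometric lemmas, and Appendix C records the computational cost.

### 1.1 Notation

Let $d\ge3$, let $P$ be the uniform distribution on $\mathbb S^{d-1}$, and let $\mathrm{Geo}$ be the geodesic distance. We write $D(\alpha,\rho)$ for the closed disc with centre $\alpha$ and radius $\rho$, and $\mathcal S$ for the class of discs of radius at most $\pi/2$. The *collar* of width $h$ around $A$ is
$$K_h(A):=\{x\notin A:\mathrm{dist}(x,A)\le h\}.$$
For two discs, put
$$\Delta(A,A'):=\mathrm{Geo}(\mathrm{Ctr}(A),\mathrm{Ctr}(A'))+|\mathrm{Rad}(A)-\mathrm{Rad}(A')|.$$
In the plane, $|\cdot|$ denotes area, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to Lebesgue measure, and $\tau_U(x):=\mathrm{dist}(x,U^{\mathrm c})$.

## 2 A framework for estimating one change region among many

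Following [11], we observe
$$Y_i=\sum_j\mu^{(j)}\mathbb 1\{X_i\in R_j\}+\mu^{(0)}\mathbb 1\{X_i\notin\cup_jR_j\}+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i\sim P$ and $\varepsilon_i\sim N(0,\sigma^2)$ are all independent. The regions $R_j\in\mathcal S$ are pairwise disjoint and finite in number. All means are unknown. The loss is
$$L(A,A'):=\min\{P(A\triangle A'),\,P(A^{\mathrm c}\triangle A')\},$$
which is a pseudometric.

We single out the target $R_1$ by a location $x_0$ known to lie well inside it, as the South Pole might be used for the ozone hole. Fix $\delta\in(0,\pi/4)$ and $\theta,\sigma>0$, and let
$$\mathcal S_\delta:=\{R\in\mathcal S: D(x_0,\delta)\subseteq R,\ \mathrm{Rad}(R)\le\pi/2-\delta\}.$$
For $r\in\{1,2,\dots,\infty\}$ and $\omega\ge0$, let $\Theta(r,\omega)$ consist of the configurations with at most $r$ regions such that
$$R_1\in\mathcal S_\delta,\qquad|\mu^{(1)}-\mu^{(0)}|\ge\theta,\qquad\mathrm{dist}(R_j,R_k)\ge\omega\quad(j\ne k).$$
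Nothing further is assumed about the other regions. The minimax risk, over possibly randomised estimators, is
$$\mathfrak R_n(r,\omega):=\inf_{\hat R}\sup_{\Theta(r,\omega)}\mathbb E\,L(\hat R,R_1).$$
Its counterpart without data is $\mathfrak R_0:=\inf_{\hat R}\sup_{R\in\mathcal S_\delta}\mathbb E\,L(\hat R,R)$, where $\hat R$ ranges over random guesses. This constant is positive by the triangle inequality.

Both $r$ and $\omega$ may depend on $n$. They enter the results only through the *effective separation*
$$w:=\max\{\omega,\ r^{-1/(d-2)}\}.$$
Unless stated otherwise, constants depend only on $(d,\delta,\theta/\sigma)$.

### 2.1 Moderately crowded spheres

The estimator rests on a geometric fact: a collar of $R_1$ much thinner than $w$ is mostly background (Lemma 8). We therefore test candidate discs for homogeneity on thin collars, take the largest one that passes, and refine it locally. The test plays the role of the residual check in CRISP. Local refinement of a pilot estimate is a standard device; see, for example, [12].

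Let $q(t):=\mathbb P(|N(t,\sigma^2)|>\sigma)$, which is strictly increasing in $|t|$, and put
$$\bar q:=\frac{q(3\theta/4)+q(\theta/4)}2,\qquad\gamma:=\frac{q(3\theta/4)-q(\theta/4)}2.$$
Let $\mathcal A_n$ consist of the discs in $\mathcal S$ that contain $D(x_0,\delta)$, have radius in $n^{-1}\mathbb N$, and have centre in a fixed maximal $1/n$-separated set. Let $c_1$ be the constant in Lemma 7.

**Algorithm 1** (input: the data and a collar width $h$).

1. Put $n_1=\lfloor n/2\rfloor$. Let $\hat\mu$ be the mean of the $Y_i$ with $i>n_1$ and $X_i\in D(x_0,\delta)$, or $0$ if there are none.
2. For a set $A$, define
$$F(A):=\frac1{n_1}\sum_{i\le n_1:\,X_i\in A}\bigl(\mathbb 1\{|Y_i-\hat\mu|>\sigma\}-\bar q\bigr).$$
3. Call $A\in\mathcal A_n$ *homogeneous* if $F(A\cap K_h(A'))\le\gamma c_1h/2$ for all $A'\in\mathcal A_n$. Let $\tilde R$ be a homogeneous disc of largest radius, or any element of $\mathcal A_n$ if there is none.
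4. Output $\hat R\in\operatorname{argmin}\{F(A):A\in\mathcal A_n,\ \Delta(A,\tilde R)\le2h\}$.

**Theorem 1.** *Let $d\ge3$. There are constants $C_0,C_1,C_2$ such that, if $w\ge C_1\log n/n$ and $n$ is large enough, Algorithm 1 with $h=C_0\log n/n$ satisfies*
$$\sup_{\Theta(r,\omega)}\mathbb E\,P(\hat R\triangle R_1)\le\frac{C_2}n.$$

The rate $1/n$ is optimal even for an isolated region (Proposition 6). On $\mathbb S^2$, a separation of order $\log n/n$ suffices for any number of regions, compared with $(\log n/n)^{1/6}$ in [11]. That paper also recovers the number of regions, which is impossible over our larger class. For $d\ge4$, Theorem 1 allows far more regions than observations, with no separation.

### 2.2 Overcrowded spheres

On $\mathbb S^2$, the condition in Theorem 1 cannot be weakened by more than a constant factor.

**Theorem 2.** *Let $d=3$. There is a constant $c_0>0$ such that, if $w\le c_0\log n/n$, then $\mathfrak R_n(r,\omega)\to\mathfrak R_0$ as $n\to\infty$. This remains true when it is known that $\mu^{(0)}=0$ and that every region has mean $\theta$.*

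Together with Theorem 1 and Proposition 6, this gives the following dichotomy.

**Corollary 1.** *On $\mathbb S^2$, as $n\to\infty$,*
$$\mathfrak R_n(r,\omega)\ \begin{cases}\asymp1/n&\text{if }\max(\omega,1/r)\ge C_1\log n/n,\\ \to\mathfrak R_0&\text{if }\max(\omega,1/r)\le c_0\log n/n.\end{cases}$$

Here is the heuristic behind Theorem 2. We surround the target with discs of the same mean, so that only the gaps between discs carry information. Let $s_{\mathrm{Ap}}=1.3056\ldots$ be the exponent of the Apollonian packing [4, 13]. Its $r$ largest discs leave a gap of area roughly $r^{-(2-s_{\mathrm{Ap}})/s_{\mathrm{Ap}}}$. Making this gap miss all design points would take about $n^{1.88}$ discs. With about $n$ discs, it contains about $n^{0.47}$ points. This is below the $\sqrt n$ fluctuation of a global sum precisely because $s_{\mathrm{Ap}}<4/3$.

An Apollonian packing is rigid, however, so a scan could find its gaps. We need a packing that is almost as efficient, but is random at every location and scale. It must also be finer near the boundaries of large discs, since otherwise Algorithm 1 would find their collars.

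### 2.3 Extension

The point $x_0$ only serves to label the target. If Algorithm 1 is run at each point of a $\delta$-net, it returns a list of bounded length. Under the condition of Theorem 1, each region with radius in $[2\delta,\pi/2-\delta]$ and change magnitude at least $\theta$ is estimated with risk $O(1/n)$ by a member of the list.

For every $d\ge3$, Proposition 6 shows that $n\mathfrak R_n(r,\omega)\to\infty$ when $nw\to0$. Without separation, the rate $1/n$ therefore holds for $r\le c(n/\log n)^{d-2}$ and fails when $r/n^{d-2}\to\infty$. For $d\ge4$, we do not close this logarithmic gap or determine whether the risk jumps.

## Appendix A Proofs of the main results

By rescaling, we take $\sigma=1$. Unnumbered constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 1

Let $\mathcal N:=\cup_{j\ge2}R_j$. The constant $C_0$ is chosen in Step 2, independently of $C_1$. By Lemma 8, we may then take $C_1$ so large that
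$$P(K_y(R_1)\cap\mathcal N)\le\gamma c_1y/100\qquad\text{for all }0<y\le8h.\tag{1}$$
For large $n$, there is $R^*\in\mathcal A_n$ with $R_1\subseteq R^*$ and $\Delta(R_1,R^*)\le3/n$. For each $k\ge1$, at most $Ck^d$ elements $A\in\mathcal A_n$ satisfy $\Delta(A,R^*)\le k/n$. In particular, $\mathcal A_n$ has at most $Cn^d$ elements.

**Step 1.** We have $|\hat\mu-\mu^{(1)}|\le\theta/4$ with probability at least $1-Ce^{-cn}$. Condition on such a value of $\hat\mu$, and let $f(A):=\mathbb EF(A)$. Given $X_i$, the summand in $F$ has mean at most $-\gamma$ on $R_1$ and at least $\gamma$ on the background. It is bounded by $1$ in absolute value. Hence
$$f(A)\le-\gamma P(A)+2P(A\setminus R_1)\qquad\text{for all }A,\tag{2}$$
$$f(A)\ge\gamma P(A)-2P(A\cap\mathcal N)\qquad\text{for }A\subseteq R_1^{\mathrm c}.\tag{3}$$

**Step 2.** Each set $A\cap K_h(A')$ has measure at most $Ch$. By Bernstein's inequality and a union bound, $|F-f|\le\gamma c_1h/8$ on all these sets, except with probability $Cn^{2d}e^{-cnh}$. Choose $C_0$ so that this probability is at most $1/n$, and call the good event $\mathcal E$.

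On $\mathcal E$, the disc $R^*$ is homogeneous for large $n$, by (2) and $P(R^*\setminus R_1)\le C/n$. Suppose that $A\in\mathcal A_n$ has $\mathrm{Rad}(A)\ge\mathrm{Rad}(R^*)$ and $\Delta(A,R^*)\ge2h$. Since $K_h(R^*)\subseteq K_{2h}(R_1)$, Lemma 7, (1) and (3) give
$$f(A\cap K_h(R^*))\ge0.96\,\gamma c_1h.$$
Thus $A$ is not homogeneous, and so $\Delta(\tilde R,R^*)<2h$. Consequently, on $\mathcal E$, we have $\Delta(\hat R,R^*)\le4h$ and $F(\hat R)\le F(R^*)$.

**Step 3.** Let $A\in\mathcal A_n$ satisfy $C_3/n\le\Delta:=\Delta(A,R^*)\le4h$, where $C_3\ge3$ is a large constant. Then $A\setminus R^*\subseteq K_{2\Delta}(R_1)$. By (1)–(3) and Lemma 7,
$$f(A)-f(R^*)\ge\gamma P(A\triangle R^*)-0.04\,\gamma c_1\Delta-C/n\ge\gamma c_1\Delta/10.$$
The summands of $F(A)-F(R^*)$ are bounded and have second moment at most $C\Delta$. Bernstein's inequality gives $\mathbb P\{F(A)\le F(R^*)\}\le e^{-cn\Delta}$. Therefore
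$$\mathbb E\{\Delta(\hat R,R^*)\mathbb 1_{\mathcal E}\}\le\frac{C_3}n+\sum_{k\ge1}\frac kn\,Ck^de^{-c(k-1)}\le\frac Cn.$$
The discarded events have probability $O(1/n)$, so the upper bound in Lemma 7 completes the proof. ∎

### A.2 Proof of Theorem 2

We first construct a random packing in the plane and establish three of its properties. Until the end of the proof of Proposition 5, all constants are universal. Set
$$s=1.32,\qquad b=\frac{2-s}s=\frac{17}{33},\qquad a=0.98,\qquad\eta=10^{-8}.$$
The relevant inequalities are $s_{\mathrm{Ap}}<s$, $a<1$ and $2ab>1$. Exponents satisfying them exist because $s_{\mathrm{Ap}}<4/3$.

For a bounded open set $U$, let $\mathcal W(U)$ be its family of *Whitney squares*. These are the maximal closed dyadic squares $W$ with $\mathrm{dist}(W,U^{\mathrm c})\ge2\ell_W$, where $\ell_W$ is the side length. A *cell of size $\ell$* is the image of an open square of side $\ell$ under a map $\mathrm{id}+g$, where $g:\mathbb R^2\to\mathbb R^2$ is $\frac14$-Lipschitz. It has diameter at most $2\ell$, boundary length at most $5\ell$, and area between $\ell^2/2$ and $2\ell^2$.

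The construction alternates between two operations. Lemma 9 divides an open set $U$ at random into cells $T_W$, indexed by $W\in\mathcal W(U)$. Lemma 10 places a bounded number of discs in a cell $T$, leaving an open set $U(T)$.

**The construction.** Let $V$ be the open unit disc, let $R_1\subset V$ be a closed disc, possibly random, and let $B\ge1$. We build a tree in which each vertex $v$ has a size $\ell_v$ and a budget $B_v$. The root $o$ has
$$T_o=V,\qquad U_o=V\setminus R_1,\qquad\ell_o=1,\qquad B_o=B.$$
Whenever $U_v$ is defined, put
$$\beta_v(y):=\max\bigl\{B_v(y/\ell_v)^s,\ (\kappa B_vy/\ell_v)^a\bigr\},$$
where $\kappa\in(0,1]$ is fixed in Proposition 3. Apply Lemma 9 to $U_v$, with fresh randomness. Each $W\in\mathcal W(U_v)$ becomes a child of $v$, with cell $T_W$, size $\ell_W$ and budget $B_W:=\beta_v(\ell_W)$.

- If $B_W\ge1$, the child is *filled*. It receives the discs of Lemma 10, and $U_W:=U(T_W)$.
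- If $B_W<1$, the child is *empty*. It has no discs and no children.

Let $G$ be the union of the empty cells.

Sizes are dyadic, and $\ell_W\le\ell_v/2$ because $\tau_{U_v}\le\ell_v$. Any two cells are nested or disjoint, so distinct cells of equal size are disjoint. For the root and for every filled vertex,
$$|\{x\in U_v:\tau_{U_v}(x)\le y\}|\le C\ell_vy\qquad(y>0).\tag{4}$$
Indeed, $U_v$ has diameter at most $2\ell_v$, and its boundary consists of boundedly many curves of length $O(\ell_v)$. By Lemma 9(a), $\mathcal W(U_v)$ therefore has at most $C/t$ squares of side $t\ell_v$.

**Proposition 3.** *For a suitable $\kappa$, the construction uses at most $CB$ discs, including $R_1$. They are at mutual distance at least $c/B$, and their union is $V\setminus G$ up to a null set. Every vertex satisfies $B_v\ge B\ell_v^s$.*

*Proof.* Let $v$ be filled. By Lemmas 9(a) and 10,
$$\sum_{W\in\mathcal W(U_v)}\ell_W^s\le7\int_{U_v}\tau_{U_v}^{s-2}\le7\eta\ell_v^s.$$
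Treating the two terms in $\beta_v$ separately, we find that the total budget of the filled children is at most
$$7\eta B_v+\sum_{t\text{ dyadic},\ t\ge1/(\kappa B_v)}\frac Ct(\kappa B_vt)^a\le(7\eta+C\kappa)B_v.$$
Here we used $a<1$. Choose $\kappa$ so that the right-hand side is at most $B_v/2$. At the root, (4) gives $\int_{U_o}\tau_{U_o}^{s-2}\le C$, and the same calculation gives the bound $CB$. The budgets of all filled vertices thus sum to at most $CB$. Each is at least $1$, which bounds the number of filled vertices and of discs. The claim about the union follows.

If $W$ is a filled child of $v$, then $B_W\le B_v\ell_W/\ell_v$. By induction, filled vertices satisfy $1\le B_v\le B\ell_v$, so $\ell_v\ge1/B$. By Lemma 10, each disc other than $R_1$ is then at distance at least $c/B$ from the boundary of its cell and from the other discs placed with it. If two discs were placed at different vertices, one of them lies outside the cell of the other. This proves the separation.

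The last claim follows by induction from the first term in $\beta_v$. ∎

We next attach weights to the vertices. For the root and for filled vertices, put
$$\phi_v:=\mathbb 1_{U_v}\min\{1,\ \beta_v(\tau_{U_v})^{-b}\}.$$
For empty vertices, put $\phi_v:=\mathbb 1_{T_v}/128$. The sum $\Psi:=\sum_v\phi_v$ is bounded, because the tree has bounded depth, and
$$\mathbb 1_G\le128\,\Psi.\tag{5}$$
For $v\ne o$, let $\bar\phi_v$ be the conditional expectation of $\phi_v$ given all earlier generations. These generations determine $\ell_v$ and $B_v$.

**Proposition 4.**

*(a) Every vertex satisfies $\|\phi_v\|_1\le CB^{-b}$ and $\|\phi_v\|_2^2\le C\ell_v^{2-s}/B$.*

*(b) If $v$ is the root or is filled, its children satisfy $\|\bar\phi_W\|_\infty\le B_W^{-b}$ and $\sum_W\bar\phi_W\le\phi_v/8$.*

*Proof.* (a) For filled $v$, the first term in $\beta_v$, the identity $sb=2-s$ and Lemma 10 give
$$\|\phi_v\|_1\le B_v^{-b}\ell_v^{2-s}\int_{U_v}\tau_{U_v}^{s-2}\le\eta\,\ell_v^2B_v^{-b}.\tag{6}$$
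Put $y_0=\ell_v/(\kappa B_v)$. The second term in $\beta_v$, (4) and $2ab>1$ give
$$\|\phi_v\|_2^2\le\int_{U_v}\min\{1,(\tau_{U_v}/y_0)^{-2ab}\}\le C\ell_vy_0\sum_{j\ge0}2^{j(1-2ab)}\le\frac{C\ell_v^2}{B_v}.$$
With $C$ in place of $\eta$, both bounds hold at the root. They also hold at empty vertices, where $B_v<1$. Now use $B_v\ge B\ell_v^s$.

(b) The function $\phi_W$ vanishes unless $x$ is within $\ell_W/10$ of $W$. For a given $x$, at most $13$ squares $W$ have this property, by Lemma 9(a). For each of them, $x\in U_v$ and $\tau_{U_v}(x)\le8\ell_W$. Hence $\beta_v(\tau_{U_v}(x))\le8^sB_W$, and
$$\phi_v(x)\ge\tfrac18\min\{1,B_W^{-b}\}.\tag{7}$$
The empty cells are disjoint, so by (7) they contribute at most $\phi_v/16$ to the sum.

Let $W$ be filled. Condition on all the variables in Lemma 9 except $\xi_W$. Then $\phi_W$ is a fixed function translated by a vector that is uniform on a disc of radius $\ell_W/300$. By (6),
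$$\bar\phi_W\le(300^2/\pi)\,\eta\,B_W^{-b}.$$
Since $13\cdot8\cdot300^2\eta/\pi<1/16$, the filled cells also contribute at most $\phi_v/16$. The display gives the bound on $\|\bar\phi_W\|_\infty$ for filled cells, and that bound is trivial for empty ones. ∎

The next proposition is the key estimate. Its range $\lambda\le cB\log B$ produces the logarithm in Theorem 2.

**Proposition 5.** *Let $G'$ be an independent copy of $G$. If $B$ is large enough and $0\le\lambda\le cB\log B$, then*
$$\mathbb E\exp(\lambda|G\cap G'|)\le3\exp(C\lambda/B).$$

*Proof.* Primes refer to the second copy. Put $S:=\langle\Psi,\Psi'\rangle$ and $\Psi'_\ell:=\sum_{v':\ell_{v'}\ge\ell}\phi'_{v'}$. Define
$$S_1:=\sum_{v\ne o}\langle\phi_v,\Psi'_{\ell_v}\rangle,$$
and define $S_2$ by exchanging the two copies. Charging each pair of vertices to its smaller member gives
$$S\le S_1+S_2+\langle\phi_o,\phi_o'\rangle\le S_1+S_2+C/B.\tag{8}$$

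**Step 1: the terms of $S_1$ are bounded.** For $v\ne o$, let
$$H_v:=\lambda\langle\phi_v,\Psi'_{\ell_v}\rangle,\qquad\bar H_v:=\lambda\langle\bar\phi_v,\Psi'_{\ell_v}\rangle.$$
For each dyadic $\ell\ge\ell_v$, only boundedly many cells of size $\ell$ in the second copy meet $T_v$, by comparison of areas. By Cauchy–Schwarz and Proposition 4(a),
$$0\le H_v\le C\lambda\|\phi_v\|_2\sum_{\ell\le1\text{ dyadic}}\frac{\ell^{0.34}}{\sqrt B}\le\frac{C_4\lambda\,\ell_v^{0.34}}B=:y_v.$$
Choose the constant $c$ in the statement so that $13C_4c\le1/66$.

**Step 2: an exponential inequality.** We use Finner's inequality [6, Theorem 2.1] in the following form. If nonnegative functions $f_j$ depend on independent variables, and each variable enters at most $k$ of them, then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^k)^{1/k}$. For $f_j\ge1$, this extends to countable products by monotone convergence.

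Condition on the whole second copy and on the earlier generations of the first. By Lemma 9(b), the inequality applies with $k=13$ to the variables $e^{H_v}$ in the next generation. Under this conditioning,
$$(\mathbb Ee^{13H_v})^{1/13}\le(1+13e^{13y_v}\bar H_v)^{1/13}\le\exp(e^{13y_v}\bar H_v).$$
Iterating over the generations yields
$$\mathbb E\exp\Bigl(\lambda S_1-\sum_{v\ne o}e^{13y_v}\bar H_v\Bigr)\le1.\tag{9}$$

**Step 3: the subtracted sum is controlled by $S$ itself.** Call $v$ *small* if $\ell_v\le(\log B)^{-3}$, and *large* otherwise. For small $v$ we have $e^{13y_v}\le2$, since $3\times0.34>1$. Proposition 4(b) gives $\sum_{v\ne o}\bar\phi_v\le\Psi/8$. Small vertices therefore contribute at most
$$2\lambda\langle\Psi/8,\Psi'\rangle=\lambda S/4.$$

Each copy has at most $C(\log B)^6$ large vertices, again by comparison of areas. For large $v$, we have $e^{13y_v}\le B^{1/66}$, and Propositions 3 and 4 give
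$$\bar H_v\le\lambda\|\bar\phi_v\|_\infty\|\Psi'_{\ell_v}\|_1\le\lambda\cdot B^{-b}(\log B)^3\cdot CB^{-b}(\log B)^6.$$
As $2b-1=1/33$, large vertices contribute at most $CB^{-1/66}(\log B)^{16}$. This is at most $1$ for large $B$.

**Step 4: conclusion.** By (9) and Step 3, $\mathbb E\exp(\lambda S_1-\lambda S/4)\le e$. By symmetry, the same holds for $S_2$. Cauchy–Schwarz gives
$$\mathbb E\exp\{\lambda(S_1+S_2)/2-\lambda S/4\}\le e.$$
By (8), it follows that $\mathbb E\exp(\lambda S/4)\le\exp(1+C\lambda/B)$. Finally, $|G\cap G'|\le128^2S$ by (5). Rescaling $\lambda$ and adjusting $c$ and $C$ completes the proof. ∎

*Proof of Theorem 2.*

**Step 1: the priors.** Project stereographically from $-x_0$, scaled so that the interior of $D(x_0,\pi-\delta)$ becomes $V$. This map preserves discs and is bi-Lipschitz on that set, and $P$ has a density bounded by a constant $\bar p$ on $V$. All members of $\mathcal S_\delta$ lie in $V$. A planar disc avoiding the origin corresponds to a spherical disc containing neither $x_0$ nor $-x_0$, so it belongs to $\mathcal S$.

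Fix $\epsilon>0$. Choose a finite $\epsilon$-net $\mathcal F$ of $(\mathcal S_\delta,L)$ whose members satisfy the constraints defining $\mathcal S_\delta$ strictly. For $R\in\mathcal F$, obtain $R_1$ by increasing the planar radius of $R$ by a $\mathrm{Unif}[0,\zeta]$ amount. Fix $\zeta>0$ so small that, for every $R\in\mathcal F$ and every outcome,
$$R_1\in\mathcal S_\delta,\qquad L(R_1,R)\le\epsilon,\qquad\mathrm{dist}(R_1,\partial V)\ge20\zeta.$$

Run the construction with $B=Mn/\log n$. The constant $M$ is chosen in Step 3, independently of $\epsilon$ and $\zeta$. Give every disc mean $\theta$ and the background mean $0$. By Proposition 3, this configuration belongs to $\Theta(r,\omega)$ if $c_0$ is small enough in terms of $M$. Its mean function is $\theta\mathbb 1_{V\setminus G}$ almost everywhere. Let $Q_R$ be the resulting marginal law of the data.

**Step 2: a common reference law.** Let $O:=\{x\in V:\tau_V(x)<\zeta\}$. We claim that the law of $G\cap O$ does not depend on $R$.

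A child $W$ of the root can affect $G\cap O$ only if it is within $\ell_W/10$ of $O$, which forces $\ell_W<\zeta$. Then $W$, the Whitney squares touching it, and their dyadic parents all lie within $10\zeta$ of $\partial V$. There $\tau_{U_o}=\tau_V$, so these Whitney squares are the same for every $R_1$. The cell $T_W$ depends only on these squares and their variables $\xi$, and its descendants use fresh randomness. This proves the claim.

Let $Q$ be the marginal law of the data when the mean function is $\theta\mathbb 1_{V\setminus(G\cap O)}$. By the claim, $Q$ does not depend on $R$.

**Step 3: $Q_R$ is close to $Q$.** Proposition 4(b) gives $\mathbb E(\Psi\mid R_1)\le\frac87\phi_o$. For $x\in V\setminus O$, (5) then yields
$$\mathbb P(x\in G)\le CB^{-b}\bigl\{\zeta^{s-2}+\mathbb E\,\mathrm{dist}(x,\partial R_1)^{s-2}\bigr\}\le C\zeta^{s-2}B^{-b},$$
where we used the random radius and $s>1$. Hence
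$$\mathbb E\,|(G\cap G')\setminus O|\le C_\zeta B^{-2b}.\tag{10}$$

Let $Q_*$ be the law of the data with mean function $\theta\mathbb 1_V$. For $E\subseteq V$, the mean function $\theta\mathbb 1_{V\setminus E}$ has likelihood ratio
$$\Lambda_E=\prod_{i:X_i\in E}e^{-\theta Y_i+\theta^2/2}$$
with respect to $Q_*$. Writing $\nu:=e^{\theta^2}-1$, we have $\mathbb E_{Q_*}\Lambda_E\Lambda_{E'}=\{1+\nu P(E\cap E')\}^n$. Expanding the square gives
$$\begin{aligned}\int\Bigl(\frac{dQ_R}{dQ_*}-\frac{dQ}{dQ_*}\Bigr)^2dQ_*&=\mathbb E\bigl[\{1+\nu P(G\cap G')\}^n-\{1+\nu P(G\cap G'\cap O)\}^n\bigr]\\&\le\mathbb E\bigl[e^{n\nu\bar p|G\cap G'|}\min\{1,\ n\nu\bar p\,|(G\cap G')\setminus O|\}\bigr].\end{aligned}$$
For large $M$ and $n$, Proposition 5 applies with $\lambda=2n\nu\bar p$. By Cauchy–Schwarz and (10), the last expression is at most
$$C_\zeta\bigl(n^{C/M}\cdot nB^{-2b}\bigr)^{1/2},$$
where the constant in the exponent does not depend on $\zeta$. Since $2b=1+1/33$, this tends to zero once $C/M\le1/66$. Thus $d_{\mathrm{TV}}(Q_R,Q)\to0$ for every $R\in\mathcal F$.

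**Step 4: comparison with guessing.** Uniformly over estimators $\hat R$ and over $R\in\mathcal F$,
$$\mathbb E_QL(\hat R,R)\le\mathbb E_{Q_R}L(\hat R,R)+o(1)\le\sup_{\Theta(r,\omega)}\mathbb E\,L(\hat R,R_1)+\epsilon+o(1).$$
Applying $\hat R$ to a sample simulated from $Q$ is a random guess that uses no data. As $\mathcal F$ is an $\epsilon$-net, we obtain $\mathfrak R_0\le\mathfrak R_n(r,\omega)+2\epsilon+o(1)$. Since $\epsilon$ is arbitrary and $\mathfrak R_n(r,\omega)\le\mathfrak R_0$, the theorem follows. ∎

## Appendix B Ancillary results

### B.1 A minimax result

**Proposition 6.** *Let $d\ge3$. For large $n$, we have $\mathfrak R_n(r,\omega)\ge1/(8n)$. Moreover, for each $M\ge1$ there is $c_M>0$ such that $\mathfrak R_n(r,\omega)\ge M/n$ whenever $w\le c_M/n$ and $n$ is large.*

*Proof.* Let $R=D(x_0,\pi/4)$, and let $R'\supset R$ be concentric with $P(R'\setminus R)=4M/n$. Suppose that two configurations have targets $R$ and $R'$, and that their mean functions differ on a set of measure at most $1/(2n)$. Their laws are then within $1/2$ in total variation. Le Cam's two-point bound shows that the risk is at least $L(R,R')/4=M/n$. Taking $M=1/8$ and no other regions proves the first claim.

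For the second, project stereographically to $\mathbb R^{d-1}$, so that $R'\setminus R$ becomes a shell of width $O(M/n)$. For a small constant $t$, take the cubes of a grid of side $t/n$ that lie in the shell. There are at most $CMt^{1-d}n^{d-2}$ of them, and they miss volume at most $Ct/n$.

By Vitali's covering theorem, the open unit cube contains finitely many disjoint closed balls that miss volume at most $t/M$. Copy these balls into each cube. For small $t$, the uncovered part of the shell has $P$-measure at most $1/(2n)$. We have used $O(n^{d-2})$ balls, at distance of order at least $1/n$ from each other and from $R$, with constants depending on $M$. Now compare $R$ together with these balls against $R'$ alone, giving every region mean $\theta$ and the background mean $0$. ∎

### B.2 Other lemmas used in the proofs

Let $t=\mathrm{Geo}(\alpha,\alpha')$. Describe a point $x$ by $u=\mathrm{Geo}(x,\alpha)$ and by the angle $\psi$ at $\alpha$ between $x$ and $\alpha'$, using any reference direction if $t=0$. Under $P$, the pair $(u,\psi)$ has density proportional to $\sin^{d-2}u\,\sin^{d-3}\psi$. By the spherical law of cosines, $x\in D(\alpha',\rho')$ if and only if
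$$\sin u\,\sin t\,(1-\cos\psi)\le2\sin\frac{\rho'+u-t}2\,\sin\frac{\rho'-u+t}2.\tag{11}$$

**Lemma 7.** *There is $c_1>0$ with the following property. Let $A,A'\in\mathcal S$ contain $D(x_0,\delta)$, with $\mathrm{Rad}(A')\ge\mathrm{Rad}(A)$, and put $\Delta=\Delta(A,A')$. Then*
$$P(A'\cap K_h(A))\ge c_1h\qquad\text{for }0<h\le\min(1,\Delta/2),$$
*and $c_1\Delta/5\le P(A\triangle A')\le C\Delta$.*

*Proof.* Write $A=D(\alpha,\rho)$ and $A'=D(\alpha',\rho')$. Both contain $D(x_0,\delta)$, so $t\le\rho+\rho'-2\delta$. For $u\in(\rho,\rho+h]$,
$$\frac{\rho'+u-t}2\in\Bigl[\delta,\frac{\pi+1}2\Bigr],\qquad\frac{\rho'-u+t}2\in\Bigl[\frac\Delta4,\frac\pi2\Bigr].$$
The right-hand side of (11) is therefore at least $\Delta\sin\delta/\pi$. The left-hand side is at most $\Delta\psi^2/2$. Thus $A'$ contains every point of the collar with $\psi^2\le2\sin\delta/\pi$, which proves the first claim.

Since $\Delta<5$, taking $h=\Delta/5$ gives the lower bound on $P(A\triangle A')$. The upper bound follows from $A\triangle A'\subseteq\{|u-\rho|\le\Delta\}$. ∎

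**Lemma 8.** *For every configuration in $\Theta(r,\omega)$ and every $0<y<\min(w,\delta/2)$,*
$$P\bigl(K_y(R_1)\cap\textstyle\bigcup_{j\ge2}R_j\bigr)\le Cy\,(y/w)^{(d-2)/2}.$$

*Proof.* If $w=\omega$, the intersection is empty. We may therefore assume $r=w^{-(d-2)}$.

Let $R_1=D(\alpha,\rho)$, and let $R_j=D(\alpha',\rho')$ meet the collar. Then
$$\delta\le\rho+\rho'\le t\le\rho+\rho'+y\le\pi-\delta/2.$$
On $R_j\cap K_y(R_1)$, we have $u\in[\delta,\pi/2]$, $0\le\rho'+u-t\le y$ and $0\le\rho'-u+t\le2\rho'$. So (11) gives $\psi^2\le Cy\rho'$, and
$$P(R_j\cap K_y(R_1))\le Cy\,(y\rho')^{(d-2)/2}.\tag{12}$$

Suppose that $k$ of the regions meeting the collar have radius at least $z$, where $z\ge y$. Each contains a disc of radius $z$ that meets the collar. These discs are disjoint and lie in $K_{3z}(R_1)$, so $kz^{d-1}\le Cz$. The $k$th largest radius therefore satisfies
$$\rho_{(k)}^{d-2}\le\max(C/k,\ y^{d-2})\le C/k,$$
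because $y^{d-2}\le1/r\le1/k$. Summing (12) over $k\le r$ gives the bound $Cy\cdot y^{(d-2)/2}\sqrt r$, as required. ∎

**Lemma 9.** *Let $U\subset\mathbb R^2$ be bounded and open.*

*(a) The squares in $\mathcal W(U)$ cover $U$ and have disjoint interiors. On each $W$, we have $2\ell_W\le\tau_U<7\ell_W$. Each $W$ touches at most $13$ Whitney squares, itself included. These have sides at most $2\ell_W$, and all the others are at distance at least $\ell_W/2$ from $W$.*

*(b) Let $\xi_W$, $W\in\mathcal W(U)$, be independent and uniform on the unit disc. There are disjoint cells $T_W\subset U$, of sizes $\ell_W$, that cover $U$ up to a null set. The cell $T_W$ lies within $\ell_W/10$ of $W$, and depends only on the $\xi_{W'}$ with $W'$ touching $W$. Given the other variables, it is a fixed set translated by $\ell_W\xi_W/300$.*

*Proof.* (a) This is the usual Whitney decomposition. The dyadic parent of $W$ violates the defining inequality, so $\tau_U<(4+2\sqrt2)\ell_W$ on $W$. Touching squares thus have side ratio less than $3.5$, and hence at most $2$. Each of the twelve dyadic squares of side $\ell_W/2$ surrounding $W$ satisfies the defining inequality, so it lies in a single Whitney square. The remaining claims follow.

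(b) Put
$$\chi_W(x):=\Bigl(1-\frac{4\,\mathrm{dist}(x,W)}{\ell_W}\Bigr)_+,\qquad g:=\frac1{300}\sum_W\ell_W\chi_W\xi_W.$$
On $W$, only squares touching $W$ contribute. Hence $g$ is $(52/300)$-Lipschitz there, with $\|g\|\le26\ell_W/300\le\ell_W/10\le\tau_U/20$. Also $g=0$ outside $U$. Considering separately segments that lie in $U$ and segments that meet $U^{\mathrm c}$, we see that $g$ is $\frac14$-Lipschitz on $\mathbb R^2$.

Thus $\mathrm{id}+g$ is a bi-Lipschitz homeomorphism of the plane. It fixes $U^{\mathrm c}$, and so maps $U$ onto itself. Let $T_W$ be the image of the interior of $W$. The last claim holds because $\chi_W=1$ on $W$. ∎

The final lemma uses two published facts about the Apollonian packing of the curvilinear triangle between three mutually tangent circles. The packing covers the triangle up to a null set [7]. Its radii satisfy $\sum_i\rho_i^t<\infty$ for every $t>s_{\mathrm{Ap}}$, and $s_{\mathrm{Ap}}<1.314534$ [4]; see also [5, 8]. By an inversion centred outside the closed triangle, both facts also hold when one of the circles is a line.

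**Lemma 10.** *There are universal constants $N$ and $c>0$ such that every cell $T$ of size $\ell$ contains a family of at most $N$ closed discs with the following properties. The discs are at distance at least $c\ell$ from each other and from $\partial T$. Their complement $U=U(T)$ in $T$ satisfies*
$$\int_U\tau_U^{s-2}\le\eta\,\ell^s.$$
*The choice of discs is measurable and commutes with translations.*

*Proof.* We first pack the unit square. Take its inscribed disc. In each corner, add a geometric sequence of discs, each tangent to both sides and to its predecessor. Up to a null set, what remains is a union of eight geometric sequences of similar curvilinear triangles. Fill each triangle with its Apollonian packing. This gives disjoint open discs covering almost all of the square, with radii $\rho_1\ge\rho_2\ge\cdots$ and $\sum_i\rho_i^s<\infty$.

Place the origin at the barycentre of $T$, and copy this packing into each Whitney square of $T$. There are at most $C/t$ such squares of side $t\ell$. The copies therefore cover almost all of $T$, and the $s$th powers of their radii sum to at most $C\ell^s$.

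For an integer $k$, retain only the first $k$ discs in each square of side at least $\ell/k$. Shrink each retained disc about its centre by the factor $1-1/k$, and take its closure. This leaves at most $Ck^2$ discs, at distance at least $\rho_k\ell/k^2$ from each other and from $\partial T$.

Up to a null set, $U$ is the disjoint union of the discarded discs and the open annuli created by shrinking. On each such piece $E$, we have $\tau_U\ge\tau_E$. Since $1<s<2$, a discarded disc of radius $\rho$ contributes at most $C\rho^s$ to the integral. An annulus of outer radius $\rho$ contributes at most $Ck^{1-s}\rho^s$. Hence
$$\int_U\tau_U^{s-2}\le C\ell^s\Bigl(k^{1-s}+\sum_{i>k}\rho_i^s\Bigr).$$
This is at most $\eta\ell^s$ for a large universal $k$. ∎

## Appendix C Time complexity

The homogeneity test in Algorithm 1 evaluates $O(n^{2d})$ sums of at most $n$ terms each, and dominates the cost. For fixed $d$, the running time is $O(n^{2d+1})$, regardless of the number of change regions.
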